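# Sign-indefinite quadratic constraints and near-minimax errors-in-variables identification of single-input, single-output systems

Claude

*Autonomous unpublished manuscript*

**Abstract** A single-input, single-output linear system of order $r$ is observed for $T\ge r\log^2T$ steps. Both signals carry white sub-Gaussian noise of the same unknown variance $\sigma^2$. We construct randomized estimators whose errors are bounded uniformly over all such systems and initial states, without stability, controllability, or pole-separation assumptions. For an arbitrary deterministic input, the noise-free data lie within squared distance $O(\sigma^2\sqrt{rT}\log^2T)$ of a trajectory of the estimated model. For an input that excites all frequency bands at level $\gamma$, the transfer function is recovered with mean-square chordal error $O((1+\sigma^4/\gamma^4)\,r\log^4T/T)$. The first rate, and the second for $\gamma\le\sigma$, are minimax optimal up to logarithmic factors. The estimated model is either complex of order $r$ or real of order $r+O(\log T)$. The cost in exact arithmetic is polynomial in $T$ and the logarithm of the dynamic range.

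**Keywords** Matrix pencil · Quadratic programming · Errors-in-variables identification · Minimax estimation

## 1 Introduction

Let $\theta(z)=\theta_0+\theta_1z+\cdots+\theta_rz^r$ be a nonzero polynomial with coefficients in $\mathbb C^2$, and let $\mathcal B_r(\theta)$ be the space of sequences $w_k=[u_k\ \ y_k]^{\mathrm T}\in\mathbb C^2$, $0\le k<T$, satisfying

$$\theta_0^{\mathrm T}w_k+\theta_1^{\mathrm T}w_{k+1}+\cdots+\theta_r^{\mathrm T}w_{k+r}=0,\qquad 0\le k<T-r. \tag{1}$$

The errors-in-variables identification problem is to estimate $\theta^\circ$ from

$$w=w^\circ+e,\qquad w^\circ\in\mathcal B_r(\theta^\circ), \tag{2}$$

where the noise $e$ affects both input and output.

This problem motivated Palanthandalam-Madapusi, Van Pelt, and Bernstein [13] to minimize $\theta^{\mathrm T}M\theta$ on a positive level set of $\theta^{\mathrm T}N\theta$, where $M\ge0$ and $N$ may be indefinite. They showed that the minimizers are the feasible null vectors of $M-\alpha_{\max}N$, where $\alpha_{\max}=\max\{\alpha\ge0:\alpha N\le M\}$. If $N$ is proportional to the noise covariance, the resulting estimator is consistent for a fixed, persistently excited system [14]; see also [1,9,20,25].

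Such consistency does not ensure that the estimated model explains the data. For a sinusoid, the eigenvalue estimator is Pisarenko's method, whose frequency error is of order $T^{-1/2}$ [17]. Following the signal over the whole record requires an error $o(1/T)$. An alternative is to minimize the misfit $\operatorname{dist}(w,\mathcal B_r(\theta))$ [7,8]. This is a nonconvex structured low-rank approximation problem, usually treated by heuristics; see the discussion in [6].

The finite-sample results in [2,12,19] use exactly known inputs and assume stability or marginal stability. Guarantees without frequency separation exist for signals having no input [3,11]. To the best of our knowledge, no polynomial-time estimator for (2) has been shown to be nearly optimal uniformly over the systems of a given order.

The present paper provides such estimators. Theorem 5.1 treats arbitrary deterministic inputs and bounds the distance from $w^\circ$ to the estimated model. Theorem 6.2 treats inputs that excite all frequency bands and bounds the transfer function error. Theorem 7.1 gives the lower bounds. The noise is assumed white, with equal variance in both channels. A known variance ratio reduces to this case by scaling.

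The method replaces the single constraint of [13] by a family of sign-indefinite quadratic inequalities. The difficulty is that the correct frequency weighting, $\|\theta^\circ(z)\|^{-2}$, is unknown and can vary by a factor exponential in $r$. We construct inequalities that the true system satisfies whatever this weighting is, and whose total slack is small.

Several ingredients are borrowed. The frequency-domain equation with a polynomial transient, and the use of its local smoothness, are standard [15]. Reweighting by the current denominator goes back to [18]. Convex relaxations of rational fitting appear in [21] and, through weighted pencils, in [24]. We also use bias compensation [25], residual tests on intervals [4], Gaussian rounding [10], and rescaling in the spirit of [5].

**Notation** $A^*$ is the conjugate transpose, $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\|\cdot\|_1$ is the trace norm. For Hermitian $A$, $|A|\triangleq(A^2)^{1/2}$. We write $\zeta_j\triangleq e^{2\pi\mathrm ij/T}$ and $W_j\triangleq T^{-1/2}\sum_kw_k\zeta_j^{-k}$, and define $W_j^\circ,E_j,U_j,U_j^\circ$ likewise from $w^\circ,e,u,u^\circ$. An *arc* is a set of consecutive indices in $\{0,\dots,T-1\}$.

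## 2 Identification problem

The following assumptions hold in Sects. 2–6.

- (A1) $T\ge3$, $r\ge1$, and $r\log^2T\le T$.
- (A2) $w^\circ\in\mathcal B_r(\theta^\circ)$ is real and deterministic, and $\theta^\circ\neq0$ is real.
- (A3) The $2T$ entries of $e$ are real and independent, with mean zero, variance $\sigma^2$, and sub-Gaussian norm at most $\kappa\sigma$.
- (A4) $\|w^\circ\|\le\Lambda$ and $1/\Lambda\le\sigma\le\Lambda$, where $\Lambda\ge2$.

Fix $\delta\in(0,1)$. The estimators are given $w,r,\kappa,\delta,\Lambda$, and $\Lambda$ affects only their cost. Positive constants $C,c$ depend only on $\kappa,\delta$ unless stated otherwise. An event holds *with high probability* if its failure probability can be made any fixed fraction of $\delta$ by adjusting these constants. Cost is measured in exact arithmetic operations, Hermitian eigendecompositions, and Gaussian samples. Define

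$$\rho\triangleq\sqrt{rT}\log T\le T,\qquad \ell\triangleq\lceil T/(r\log T)\rceil\ge\log T.$$

**Lemma 2.1** *$w\in\mathcal B_r(\theta)$ if and only if there is a polynomial $p(z)=p_1z+\cdots+p_rz^r$ such that $W_j^{\mathrm T}\theta(\zeta_j)=p(\zeta_j)$ for all $j$. If $\theta(\zeta_j)\ne0$ for all $j$, then*

$$\operatorname{dist}(w,\mathcal B_r(\theta))^2=\min_p\sum_j\frac{|W_j^{\mathrm T}\theta(\zeta_j)-p(\zeta_j)|^2}{\|\theta(\zeta_j)\|^2}. \tag{3}$$

*Proof* The left side of (1) is $T^{-1/2}\sum_jW_j^{\mathrm T}\theta(\zeta_j)\zeta_j^k$. It vanishes for $0\le k<T-r$ exactly when $W_j^{\mathrm T}\theta(\zeta_j)$ is a combination of $\zeta_j,\dots,\zeta_j^r$. For fixed $p$, projecting each $W_j$ onto the corresponding affine line gives (3). □

Collect the coefficients of $\theta$ and $p$ in $x\in\mathbb C^n$, where $n\triangleq3r+2$. Define the $2\times n$ matrix $V(z)$, with rows $V^u(z),V^y(z)$, and the row $g(z)$ by $V(z)x=\theta(z)$ and $g(z)x=p(z)$. A subscript $j$ denotes evaluation at $\zeta_j$. The measured and noise-free residuals are given by the rows

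$$a_j\triangleq W_j^{\mathrm T}V_j-g_j,\qquad s_j\triangleq W_j^{\circ\mathrm T}V_j-g_j=a_j-E_j^{\mathrm T}V_j.$$

The transfer function of $\theta=[\theta_u\ \ \theta_y]^{\mathrm T}$ is $G=-\theta_u/\theta_y$. Since poles on the unit circle are allowed, we compare transfer functions in the chordal metric of robust control [23],

$$\chi(G,G^\circ)\triangleq\frac{|G-G^\circ|}{\sqrt{(1+|G|^2)(1+|G^\circ|^2)}}\le1,$$

extended by continuity to infinite values. When $\theta_y^\circ\not\equiv0$, define

$$d_j\triangleq(V_j^u+G_j^\circ V_j^y)/\sqrt{1+|G_j^\circ|^2},$$

with $d_j\triangleq V_j^y$ at a pole. Then $\chi(G_j,G_j^\circ)=|d_jx|/\|\theta(\zeta_j)\|$ whenever $\theta(\zeta_j)\neq0$.

We relax $xx^*$ to a Hermitian matrix $X>0$. For $f\in\{a,s,d\}$, define

$$A_j(X)\triangleq\operatorname{tr}V_jXV_j^*,\qquad \mathcal J_f(X)\triangleq\sum_j\frac{f_jXf_j^*}{A_j(X)}.$$

Only $\mathcal J_a$ can be computed from the data. The next two propositions, proved in the Appendix, connect the relaxation with models.

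**Proposition 2.2** *There is a deterministic $X^\circ>0$, with condition number at most $(T\Lambda)^{Cr}$, such that $s_jX^\circ s_j^*\le(\sigma/T)^2A_j(X^\circ)$ for all $j$.*

To *round* $X$, draw independent real Gaussian vectors $x',x''$ with mean zero and covariance $\operatorname{Re}X$. Regard them as polynomial pairs, and set

$$\hat x=(\hat\theta,\hat p)\triangleq\varphi_1x'+\varphi_2x''.$$

*Complex rounding* uses $\varphi_1=1$, $\varphi_2=\mathrm i$ and has order $\hat r=r$. *Real rounding* uses $L\triangleq\lceil\log_2T\rceil$ and

$$\varphi_1\triangleq\prod_{m=-L}^L\big((1-z)^2-4^m(1+z)^2\big),\qquad \frac{\varphi_2}{\varphi_1}\triangleq\sum_{m=-L}^L\frac{2^m(1-z^2)}{(1-z)^2-4^m(1+z)^2}. \tag{4}$$

It gives a real model of order $\hat r=r+4L+2$. If $\hat r\ge T$, then (1) is vacuous. The residuals of $\hat x$ are $f_j\hat x\triangleq\varphi_1(\zeta_j)f_jx'+\varphi_2(\zeta_j)f_jx''$.

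**Proposition 2.3** *Let $X>0$ and $f\in\{s,d\}$. For either rounding, with high probability, all $\hat\theta(\zeta_j)$ are nonzero and*

$$\sum_j\frac{|f_j\hat x|^2}{\|\hat\theta(\zeta_j)\|^2}\le C\,\mathcal J_f(X)\log T.$$

## 3 Properties of $\mathcal J_a$

We use the sub-Gaussian tail bound and the Hanson–Wright inequality [16], applied to real and imaginary parts.

**Fact 3.1** *For a fixed complex vector $v$, a fixed complex matrix $Q$, and $t\ge1$, each of the bounds*

$$|v^{\mathrm T}e|\le C\sigma\|v\|\sqrt t,\qquad |e^{\mathrm T}Qe-\sigma^2\operatorname{tr}Q|\le C\sigma^2\big(\|Q\|\sqrt t+\|Q\|_{\mathrm{op}}\,t\big)$$

*fails with probability at most $4\exp(-t)$.*

The Fourier transform is unitary, and there are at most $T^2$ arcs. Thus, with high probability, every arc $I$ satisfies

$$\Big\|\sum_{j\in I}E_j\Big\|\le C\sigma\sqrt{|I|\log T},\qquad \Big\|\sum_{j\in I}(E_jE_j^*-\sigma^2I_2)\Big\|\le C\sigma^2\big(\sqrt{|I|\log T}+\log T\big). \tag{5}$$

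**Fact 3.2** (Summation by parts) *If all partial sums of $\xi_1,\dots,\xi_m$ have norm at most $b$, then*

$$\Big\|\sum_{j=1}^m\xi_jf_j\Big\|\le b\Big(\|f_m\|+\sum_{j<m}\|f_{j+1}-f_j\|\Big).$$

For a vector- or matrix-valued rational function $f\not\equiv0$, define

$$\Delta_j(f)\triangleq\min\{1,\|f_{j+1}-f_j\|/\|f_j\|\}.$$

Set $\Delta_j(f)=1$ if the quotient is undefined, and set $\Delta_j(0)=0$. The next bound is independent of the locations of the zeros and poles. This is the source of uniformity in all that follows.

**Lemma 3.3** *If $f$ is a vector polynomial divided by a scalar polynomial, both of degree at most $D\ge1$, then $\sum_j\Delta_j(f)\le CD\log T$.*

*Proof* First let $f$ be scalar, with zeros and poles $z_1,\dots,z_m$, where $m\le2D$. Define

$$\eta_j\triangleq\sum_i\min\{1,|\zeta_{j+1}-\zeta_j|/|\zeta_j-z_i|\}.$$

If $\eta_j\le1/4$, then $f_{j+1}/f_j=\prod_i(1+\epsilon_i)^{\pm1}$ with $\sum_i|\epsilon_i|=\eta_j$. Hence $\Delta_j(f)\le C\eta_j$, and this is trivial if $\eta_j>1/4$. The $k$th closest point $\zeta_j$ to $z_i$ is at distance at least $c(k-1)/T$. Therefore $\sum_j\eta_j\le CD\log T$.

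For vector-valued $f$, let $v$ be a standard complex Gaussian vector. With probability at least $1/2$, both $|v^*(f_{j+1}-f_j)|\ge\|f_{j+1}-f_j\|/2$ and $|v^*f_j|\le2\|f_j\|$. Also, $v^*f$ almost surely retains the zeros and poles of $f$. Thus $\mathbb E\Delta_j(v^*f)\ge\Delta_j(f)/8$, and the scalar case applies. □

For $X>0$, define $\Theta(z)\triangleq V(z)X^{1/2}$ and $F_j\triangleq\Theta_j/\|\Theta_j\|$. Then $\|\Theta_j\|^2=A_j(X)$ and $\|F_{j+1}-F_j\|\le2\Delta_j(\Theta)$. Consequently,

$$\sum_j\|F_{j+1}-F_j\|\le Cr\log T. \tag{6}$$

Partition $\{0,\dots,T-1\}$ into at most $r\log T+1$ arcs of length at most $\ell$, called *blocks*.

**Proposition 3.4** *With high probability, every $X>0$ satisfies*

$$\mathcal J_a(X)\ge\sigma^2T+\tfrac12\mathcal J_s(X)-C\sigma^2\rho.$$

*Proof* With $v_j\triangleq V_jXs_j^*/A_j(X)$, we have

$$\mathcal J_a(X)=\mathcal J_s(X)+\sum_j\|E_j^{\mathrm T}F_j\|^2+2\operatorname{Re}\sum_jE_j^{\mathrm T}v_j,\qquad \sum_j\|v_j\|^2\le\mathcal J_s(X).$$

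The second term differs from $\sigma^2T$ by $\sum_j\operatorname{tr}[(\bar E_jE_j^{\mathrm T}-\sigma^2I_2)F_jF_j^*]$. Apply Fact 3.2 on each block. By (5) and (6), this difference has modulus at most $C\sigma^2\sqrt{\ell\log T}\,r\log T\le C\sigma^2\rho$.

For the third term, note that

$$v_j=\big(Q(\zeta_j)\bar W_j^\circ-q(\zeta_j)\big)/A(\zeta_j),$$

where $Q,q,A$ are trigonometric polynomials of degree at most $r$ and $A(\zeta_j)>0$. Let $\mathcal V$ be the set of unit vectors in $\mathbb C^{2T}$ of this form. It contains $v/\|v\|$ whenever $v\ne0$.

Compare each real coordinate of a vector in $\mathcal V$ with each number $m/T^2$, where $m$ is an integer and $|m|\le T^2$. Each comparison is the sign of a linear form in the $O(r)$ real coefficients of $Q,q,A$. A family of $s$ linear forms in $k$ variables has at most $(2s+1)^k$ sign patterns. Hence $\mathcal V$ has a deterministic net of size $T^{Cr}$ and radius $2T^{-3/2}$.

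Apply Fact 3.1 on this net with $t=Cr\log T$, and use $\|e\|\le C\sigma\sqrt T$, which follows from (5). Simultaneously for all $X$,

$$2\Big|\sum_jE_j^{\mathrm T}v_j\Big|\le C\sigma\sqrt{\mathcal J_s(X)\,r\log T}\le\tfrac12\mathcal J_s(X)+C\sigma^2r\log T.$$

Since $r\log T\le\rho$, the result follows. □

## 4 Matrix pencils and rescaling

By Proposition 3.4, it suffices to find $X$ with $\mathcal J_a(X)\le\sigma^2(T+C\rho)$. We do so by associating a pencil with each $X>0$.

Let $P_j\triangleq V_j^*V_j/A_j(X)$, and let $\mathcal E$ be the set of last indices of the blocks. For Hermitian $D$, define

$$|D|_X\triangleq X^{-1/2}|X^{1/2}DX^{1/2}|X^{-1/2},$$

so that $\pm D\le|D|_X$. With $b\triangleq C_0\sqrt{\ell\log T}$ and $C_0$ sufficiently large, set

$$M(X)\triangleq\sum_j\frac{a_j^*a_j}{A_j(X)},\qquad N(X)\triangleq\sum_jP_j+b\sum_{j\in\mathcal E}P_j+b\sum_{j<T-1}|P_{j+1}-P_j|_X.$$

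**Proposition 4.1** *The following statements hold:*

*(i) For all $X>0$, $\operatorname{tr}XM(X)=\mathcal J_a(X)$ and $\operatorname{tr}XN(X)\le T+C_1\rho$.*

*(ii) With high probability, for all $X>0$,*

$$\operatorname{tr}X^\circ M(X)\le(1+1/T)^2\sigma^2\operatorname{tr}X^\circ N(X). \tag{7}$$

*Proof* For (i), the first identity is immediate, $\operatorname{tr}XP_j=1$, and

$$\operatorname{tr}X|P_{j+1}-P_j|_X=\|F_{j+1}^*F_{j+1}-F_j^*F_j\|_1\le2\|F_{j+1}-F_j\|.$$

Now use (6) and $br\log T\le C\rho$.

For (ii), define $\xi_j$ by

$$\|E_j^{\mathrm T}V_j(X^\circ)^{1/2}\|^2=\sigma^2A_j(X^\circ)(1+\xi_j).$$

These variables do not depend on $X$. For an arc $I$, the sum $\sigma^2\sum_{j\in I}\xi_j$ is a centered quadratic form in $e$ whose matrix has Frobenius norm at most $\sqrt{|I|}$ and operator norm at most 1. By Fact 3.1, with high probability $|\sum_{j\in I}\xi_j|\le b$ whenever $|I|\le\ell$.

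Proposition 2.2 and the inequality $\|v+v'\|^2\le(1+1/T)\|v\|^2+(1+T)\|v'\|^2$ give

$$a_jX^\circ a_j^*\le(1+1/T)\sigma^2A_j(X^\circ)(1+1/T+\xi_j).$$

Divide by $A_j(X)$ and sum over $j$. With $f_j\triangleq A_j(X^\circ)/A_j(X)=\operatorname{tr}X^\circ P_j$, Fact 3.2 gives

$$\sum_jf_j\xi_j\le b\sum_{j\in\mathcal E}f_j+b\sum_{j<T-1}|f_{j+1}-f_j|.$$

Since $|f_{j+1}-f_j|\le\operatorname{tr}X^\circ|P_{j+1}-P_j|_X$, we obtain (7). □

In particular, all of these pencils satisfy $\alpha_{\max}\le(1+1/T)^2\sigma^2$, and the single matrix $X^\circ$ certifies this for all of them. The next lemma exploits a common certificate.

**Lemma 4.2** *Let $0<\varepsilon\le1$ and $X_0=I_n$. Given $X_k$, let $M_k,N_k\ge0$ satisfy $\operatorname{tr}X_kM_k=1$ and $\operatorname{tr}X_kN_k\le1-\varepsilon$, and set*

$$X_{k+1}^{-1}\triangleq X_k^{-1}+\tfrac\varepsilon4(M_k-N_k). \tag{8}$$

*Then all $X_k$ are positive definite. If $\operatorname{tr}X^\circ M_k\le\operatorname{tr}X^\circ N_k$ for all $k<m$, then $m\le C\varepsilon^{-2}r^2\log(T\Lambda)$.*

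*Proof* The matrix $Z\triangleq X_k^{1/2}(M_k-N_k)X_k^{1/2}$ satisfies $\|Z\|_{\mathrm{op}}\le1$, $\|Z\|^2\le2$, and $\operatorname{tr}Z\ge\varepsilon$. Hence $X_{k+1}>0$. Since $\log(1+t)\ge t-t^2$ for $t\ge-1/2$, each step increases $\log\det X_k^{-1}$ by at least $\varepsilon^2/8$.

On the other hand, $\operatorname{tr}X^\circ X_m^{-1}\le\operatorname{tr}X^\circ$. Thus the mean eigenvalue of $X_m^{-1}$ is at most the condition number of $X^\circ$. The arithmetic–geometric mean inequality gives $m\varepsilon^2/8\le Cnr\log(T\Lambda)$. □

## 5 Arbitrary inputs

Run (8) with

$$M_k=\frac{M(X_k)}{\mathcal J_a(X_k)},\qquad N_k=\frac{N(X_k)}{T+2C_1\rho},\qquad\varepsilon=\frac{C_1\rho}{T+2C_1\rho},$$

for one step more than the bound in Lemma 4.2. This takes $O(Tr^2\log(T\Lambda))$ steps. Let $\hat X$ be the iterate with the smallest value of $\mathcal J_a$, and define $\hat\sigma^2\triangleq\mathcal J_a(\hat X)/T$. Round $\hat X$ to obtain $\hat\theta$.

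**Theorem 5.1** *Assume (A1)–(A4). The estimator has cost polynomial in $T$ and $\log\Lambda$. With probability at least $1-\delta$,*

$$\operatorname{dist}\big(w^\circ,\mathcal B_{\hat r}(\hat\theta)\big)^2\le C\sigma^2\sqrt{rT}\,\log^2T \tag{9}$$

*and*

$$|\hat\sigma^2-\sigma^2|\le C\sigma^2\sqrt{r/T}\,\log T. \tag{10}$$

*Here $\hat r=r$ for complex rounding and $\hat r=r+4\lceil\log_2T\rceil+2$ for real rounding.*

*Proof* Suppose that every iterate satisfies $\mathcal J_a(X_k)\ge(1+1/T)^2\sigma^2(T+2C_1\rho)$. Then (7) gives $\operatorname{tr}X^\circ M_k\le\operatorname{tr}X^\circ N_k$ at every step, contradicting Lemma 4.2. Hence $\mathcal J_a(\hat X)\le\sigma^2(T+C\rho)$. Proposition 3.4 now yields (10) and $\mathcal J_s(\hat X)\le C\sigma^2\rho$. Proposition 2.3 and (3), applied to $w^\circ$ at order $\hat r$, give (9). □

The right side of (9) does not depend on the system, the initial state, or the size of the signals.

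## 6 Exciting inputs

Recovering $G^\circ$ requires excitation. Fix $K\ge1$. We call $u^\circ$ *exciting at level* $\gamma>0$ if every arc $I$ satisfies

$$\gamma^2(|I|-K\log T)\le\sum_{j\in I}|U_j^\circ|^2\le K\gamma^2(|I|+\log T),\qquad\Big|\sum_{j\in I}U_j^\circ\Big|\le K\gamma\sqrt{|I|\log T}. \tag{11}$$

The last condition distinguishes the input from a transient. By Fact 3.1, (11) holds with high probability, for suitable $K$, for independent centered sub-Gaussian samples of variance $2\gamma^2$. It also holds with high probability for a centered Gaussian input whose covariance lies between $2\gamma^2I_T$ and a fixed multiple of it.

Take $\hat\sigma$ from Sect. 5, and let $\hat\mu^2\triangleq\max_j|U_j|^2+\hat\sigma^2\log T$. For each arc $I$ with $|I|\le\ell$, define

$$m_I\triangleq\sum_{j\in I}a_j,\qquad m_I'\triangleq\hat\mu^{-1}\sum_{j\in I}(\bar U_ja_j-\hat\sigma^2V_j^u),$$

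and consider the constraints

$$mXm^*\le C_2\,\hat\sigma^2\log T\sum_{j\in I}A_j(X),\qquad m\in\{m_I,m_I'\}. \tag{12}$$

For $X=xx^*$ these are homogeneous quadratic inequalities, in general sign indefinite. They involve neither $\gamma$ nor $K$.

**Proposition 6.1** *If $T/(r\log^2T)$ and $C_2$ exceed suitable constants, then $X^\circ$ satisfies (12) with high probability.*

*Proof* By (10) and (5), we may assume that $\sigma^2/2\le\hat\sigma^2\le2\sigma^2$, that $\max_j|U_j^\circ|\le C\hat\mu$, and that

$$|\hat\sigma^2-\sigma^2|\sqrt\ell\le C\sigma^2\sqrt{\log T}. \tag{13}$$

Let $x$ be a column of $(X^\circ)^{1/2}$, and let $B^2\triangleq\sum_{j\in I}\|V_jx\|^2$. By Fact 3.1, with high probability, for all columns and arcs,

$$\Big|\sum_{I}E_j^{\mathrm T}V_jx\Big|\le C\sigma B\sqrt{\log T},\qquad\Big|\sum_I\bar U_j^\circ E_j^{\mathrm T}V_jx\Big|\le C\sigma\hat\mu B\sqrt{\log T},$$

$$\Big|\sum_I\big((\bar U_j-\bar U_j^\circ)E_j^{\mathrm T}V_jx-\sigma^2V_j^ux\big)\Big|\le C\sigma^2B\log T\le C\sigma\hat\mu B\sqrt{\log T}.$$

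By (13), replacing $\sigma^2$ by $\hat\sigma^2$ in the last sum changes it by at most $C\sigma^2B\sqrt{\log T}$. Squaring and summing over the columns bounds the noise terms in (12).

By Proposition 2.2 and the Cauchy–Schwarz inequality, the terms containing $s_j$ contribute at most $\sigma(\sum_IA_j(X^\circ))^{1/2}$ to $\|m(X^\circ)^{1/2}\|$. This completes the bound. □

Now run (8) again from $X_0=I_n$, with $\varepsilon=1/2$. While some constraint in (12) is violated by more than a factor of two, let $M_k$ and $N_k$ be the matrices of its left and right sides, both divided by the value of the left side at $X_k$. Stop when no such constraint remains, or when the step bound of Lemma 4.2 is exceeded. Round the final $X$, and let $\hat G$ be the transfer function of the result.

**Theorem 6.2** *Assume (A1)–(A4), $\theta_y^\circ\not\equiv0$, and (11). The estimator $\hat G$ has degree at most $\hat r$ and cost polynomial in $T$ and $\log\Lambda$. With probability at least $1-\delta$,*

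$$\frac1{2\pi}\int_0^{2\pi}\chi\big(\hat G(e^{\mathrm i\omega}),G^\circ(e^{\mathrm i\omega})\big)^2\,d\omega\le C\Big(1+\frac{\sigma^4}{\gamma^4}\Big)\frac{r\log^4T}{T}, \tag{14}$$

*where $C$ depends only on $\kappa,\delta,K$.*

*Proof* Since $\chi\le1$, we may assume that $T/(r\log^2T)$ is large. By Proposition 6.1 and Lemma 4.2, the final $X$ satisfies (12) with $2C_2$ in place of $C_2$. Let $\mu\triangleq\gamma+\sigma$ and $\nu\triangleq\mu/\gamma$. By (5) and (11), $\hat\mu\le C\mu\sqrt{\log T}$. By Fact 3.1, we may also assume that every arc satisfies

$$\Big\|\sum_I\bar U_j^\circ E_j\Big\|\le C\sigma\gamma\sqrt{(|I|+\log T)\log T}. \tag{15}$$

Let $p^\circ$ be the polynomial associated with $w^\circ$ by Lemma 2.1, and let $\Theta^u,\Theta^y$ be the rows of $\Theta=VX^{1/2}$. Define the rational row functions

$$\psi\triangleq\Theta^u+G^\circ\Theta^y,\qquad\beta\triangleq(p^\circ/\theta_y^\circ)\Theta^y-gX^{1/2}.$$

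Wherever $\theta_y^\circ(\zeta_j)\ne0$, eliminating the noise-free output gives

$$a_jX^{1/2}=U_j^\circ\psi_j+\beta_j+E_j^{\mathrm T}\Theta_j,\qquad d_jXd_j^*\le\|\psi_j\|^2. \tag{16}$$

By Lemma 3.3, the indices can be partitioned into at most $Cr\log T$ arcs of length at most $\ell$ with two properties. Each zero of $\theta_y^\circ$ among the $\zeta_j$ forms its own arc. Within each arc, the sum of $\Delta_j(\Theta)+\Delta_j(\psi)+\Delta_j(\beta)$ over adjacent pairs is at most $1/10$. On such an arc, each of $\Theta,\psi,\beta$ has total variation at most $1/8$ of its norm at the first index.

We claim that every arc $I$ of this partition satisfies

$$\sum_{j\in I}d_jXd_j^*/A_j(X)\le C\nu^4\log^2T. \tag{17}$$

Each summand is at most 1. We may therefore assume that $k\triangleq|I|\ge C_3\nu^2\log T$, with $C_3$ large. Let $h_\Theta,h_\psi,h_\beta$ be the norms of the three functions at the first index of $I$, and let $\tau\triangleq\sqrt{k\log T}\le k$.

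Substitute (16) into the constraint for $m_I$. We have $\|\sum_I\beta_j\|\ge\frac78kh_\beta$. Bounding the other sums by Fact 3.2, (5), and (11) gives

$$kh_\beta\le C\tau(\gamma h_\psi+\sigma h_\Theta). \tag{18}$$

Next,

$$\hat\mu\,m_I'X^{1/2}=\sum_I\Big[|U_j^\circ|^2\psi_j+(\bar U_j-\bar U_j^\circ)U_j^\circ\psi_j+\bar U_j\beta_j+\big(\bar U_jE_j^{\mathrm T}\Theta_j-\hat\sigma^2\Theta_j^u\big)\Big].$$

By (11), the first sum has norm at least $\frac7{16}k\gamma^2h_\psi$. By Fact 3.2, (5), (11), (13), and (15), the other three have norms at most $C\tau\gamma\sigma h_\psi$, $C\tau\mu h_\beta$, and $C\tau\sigma\mu h_\Theta$. By the constraint for $m_I'$, the left side has norm at most $C\sigma\mu h_\Theta\sqrt k\log T$. Eliminating $h_\beta$ by (18), we obtain

$$k\gamma^2h_\psi\le C\tau\gamma\mu h_\psi+C\sigma\mu h_\Theta\sqrt k\log T.$$

Since $\tau\gamma\mu\le k\gamma^2/\sqrt{C_3}$, the first term on the right can be absorbed. Thus $kh_\psi^2/h_\Theta^2\le C\nu^4\log^2T$, and (17) follows from (16).

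Summing (17) gives $\mathcal J_d(X)\le C\nu^4r\log^3T$. Proposition 2.3 then bounds the average of $\chi(\hat G_j,G_j^\circ)^2$ by the right side of (14). Finally, $\chi^2$ is a ratio of trigonometric polynomials of degree at most $r+\hat r$, with values in $[0,1]$. Its total variation is therefore $O(\hat r)$, so its integral mean differs from this average by $O(\hat r/T)$. □

## 7 Lower bounds

In this section the noise is Gaussian and all constants are absolute. Estimators may be randomized, may know $\sigma$ and $\gamma$, and may have any computational cost. The proof uses Assouad's method [22].

**Theorem 7.1** *Let $1\le r<T$. The following statements hold:*

*(i) For every estimator returning a nonzero real or complex model of order $\hat r\le T/2$, there is a real trajectory $w^\circ$ of order $r$, with $\|w^\circ\|\le C\sigma\sqrt T$, for which*

$$\operatorname{dist}(w^\circ,\mathcal B_{\hat r}(\hat\theta))^2\ge c\sigma^2\sqrt{rT}$$

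*with probability at least $c$.*

*(ii) Let $u^\circ$ be white Gaussian noise of variance $\gamma^2\le\sigma^2$. For every estimator $\hat G$, there is a real system of order $r$, in periodic steady state, for which the left side of (14) is at least $c\min\{1,r\sigma^4/(T\gamma^4)\}$ with probability at least $c$.*

*Proof* Take $\sigma=1$ and $k\triangleq\lfloor r/2\rfloor+1$. For $m\in\mathbb Z/k\mathbb Z$ and $|z|=1$, define

$$\Phi_m(z)\triangleq k^{-2}\Big|\sum_{l=0}^{k-1}(ze^{-2\pi\mathrm im/k})^l\Big|^2.$$

Then $\sum_m\Phi_m=1$, $\max_m\Phi_m\ge4/\pi^2$, and $\sum_j\Phi_m(\zeta_j)=T/k$. Choose signs $\epsilon_m=\epsilon_{-m}$ uniformly at random. For $0<h\le1$, set

$$G_\epsilon\triangleq hz^{1-k}\sum_m\epsilon_m\Phi_m.$$

This is a real causal filter of order at most $r$, and $|G_\epsilon|\le1$ on the circle. Let $u^\circ$ be as in (ii), and let $y^\circ$ be its circular convolution with this filter. In Fourier coordinates, the covariance of $w^\circ$ is

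$$\Sigma_\epsilon=\gamma^2\bigoplus_jv_{\epsilon,j}v_{\epsilon,j}^*\le2I_{2T},\qquad v_{\epsilon,j}\triangleq[1\ \ G_\epsilon(\zeta_j)]^{\mathrm T}.$$

Let $\epsilon'$ differ from $\epsilon$ on one set $\{m,-m\}$. The Kullback–Leibler divergence between the two laws of $w$ is at most

$$C\|\Sigma_\epsilon-\Sigma_{\epsilon'}\|^2\le C\gamma^4h^2T/k.$$

If $\gamma^4h^2\le c_1k/T$ with $c_1$ small, Pinsker's inequality bounds their total variation distance by $1/8$. For each $z$, pair $\epsilon$ with $\epsilon'$ by flipping the signs at an index $m$ maximizing $\Phi_m(z)$ and at $-m$. Then $|G_\epsilon(z)-G_{\epsilon'}(z)|\ge8h/\pi^2$.

To prove (ii), take $h^2=\min\{1,c_1k/(T\gamma^4)\}$. The pairing and the triangle inequality give $\mathbb E\min\{\chi(\hat G(z),G_\epsilon(z))^2,h^2\}\ge ch^2$ for every $z$. The integral mean of this truncated loss is at most $h^2$. It therefore exceeds $ch^2$ with probability at least $c$, for some $\epsilon$.

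To prove (i), take $h=1$ and $\gamma^4=c_1k/T$. Let $\Pi$ be the orthogonal projector onto $\mathcal B_{\hat r}(\hat\theta)^\perp$, with $2\times2$ diagonal blocks $\Pi_j$ in Fourier coordinates. Equations (1) are linearly independent, so $\sum_j\operatorname{tr}\Pi_j\ge T/2$. Given $w$ and $\epsilon$, the covariance of $w^\circ$ is $\Sigma_\epsilon(I_{2T}+\Sigma_\epsilon)^{-1}\ge\Sigma_\epsilon/3$. Thus

$$\mathbb E\|\Pi w^\circ\|^2\ge\frac{\gamma^2}3\sum_j\mathbb E\,v_{\epsilon,j}^*\Pi_jv_{\epsilon,j}.$$

For the pairing at $\zeta_j$, we have $v_{\epsilon,j}v_{\epsilon,j}^*+v_{\epsilon',j}v_{\epsilon',j}^*\ge cI_2$. Integrate against the minimum of the two densities and use $\operatorname{tr}\Pi_j\le2$. This gives

$$\mathbb E\,v_{\epsilon,j}^*\Pi_jv_{\epsilon,j}\ge c\big(\mathbb E\operatorname{tr}\Pi_j-\tfrac14\big).$$

Hence $\mathbb E\|\Pi w^\circ\|^2\ge c\gamma^2T\ge c\sqrt{rT}$. Since $\mathbb E\|w^\circ\|^4\le C\gamma^4T^2$, the Paley–Zygmund inequality gives the stated bound with probability at least $c$. Discard the event $\|w^\circ\|>C\sqrt T$, whose probability is at most $c/2$, and fix a suitable $w^\circ$. □

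For white Gaussian inputs and $r\log^4T=o(T)$, Theorems 6.2 and 7.1 locate the threshold for identification. Uniform consistency over systems of order $r$ is impossible if $\gamma^2/\sigma^2\le\sqrt{r/T}$. The estimator of Sect. 6 achieves it if $\gamma^2/\sigma^2\gg\sqrt{r/T}\log^2T$.

## 8 Conclusions

For single-input, single-output systems observed in white noise of equal variance, sign-indefinite quadratic constraints yield polynomial-time estimators that are minimax optimal up to logarithms. The bounds involve no condition number of the system, and the noise level need not be known. The optimality of the transfer function bound has been proved for $\gamma\le\sigma$. Removing the logarithms, obtaining these rates with a real model of order exactly $r$, and treating several outputs or colored noise remain open.

## Appendix

*Proof of Proposition 2.2* Normalize the coefficient vector of $\theta^\circ$ to have norm 1, and let $x^\circ=(\theta^\circ,p^\circ)$, so that $s_jx^\circ=0$. One component $q$ of $\theta^\circ$ has coefficient norm at least $1/2$. For each root $z_i$ of $q$, select a closest point $\zeta_j$, and let $\mathcal F$ be the set of selected indices. Then $|\mathcal F|\le r$.

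For $j\notin\mathcal F$, we have $|\zeta_j-z_i|\ge\max\{1,|z_i|\}/T$. The coefficient norm of $q=q_0\prod_i(z-z_i)$ is at most $2^r|q_0|\prod_i\max\{1,|z_i|\}$. Therefore

$$\|\theta^\circ(\zeta_j)\|\ge\tfrac12(2T)^{-r},\qquad j\notin\mathcal F.$$

By Lagrange interpolation, choose $\tilde p\in\operatorname{span}\{z,\dots,z^r\}$ with $\tilde p(\zeta_j)=U_j^\circ$ for $j\in\mathcal F$ and $|\tilde p|\le r\Lambda T^r$ on the circle. Then $\tilde x\triangleq([1\ \ 0]^{\mathrm T},\tilde p)$ satisfies $s_j\tilde x=0$ for $j\in\mathcal F$. For $0<\eta\le1$, set

$$X^\circ\triangleq x^\circ x^{\circ*}+\eta\tilde x\tilde x^*+\eta^2I_n.$$

For $j\in\mathcal F$, we have $s_jX^\circ s_j^*\le\eta^2(T\Lambda)^{Cr}$ and $A_j(X^\circ)\ge\eta$. For $j\notin\mathcal F$, we have $s_jX^\circ s_j^*\le\eta(T\Lambda)^{Cr}$ and $A_j(X^\circ)\ge(2T)^{-2r}/4$. Taking $\eta=(T\Lambda)^{-C'r}$ with $C'$ large proves both assertions. □

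*Proof of Proposition 2.3* Since $w^\circ$ and $\theta^\circ$ are real, $f_{-j}=\bar f_j$ and $V_{-j}=\bar V_j$, with indices taken modulo $T$. Replacing $X$ by $\operatorname{Re}X$ thus averages the numerators, and the denominators, at $j$ and $-j$. Hence $\mathcal J_f(\operatorname{Re}X)\le2\mathcal J_f(X)$, and we may assume that $X$ is real.

The polynomial $\varphi_1$ in (4) has no zeros on the circle. For $\zeta_j=e^{\mathrm i\omega}\ne\pm1$, the number $t=\tan(\omega/2)$ satisfies $1/T\le|t|\le T$. Consequently,

$$\frac{\varphi_2(\zeta_j)}{\varphi_1(\zeta_j)}=\mathrm ih,\qquad h=\sum_{m=-L}^L\frac{2^mt}{t^2+4^m},\qquad \frac25\le|h|\le4.$$

For complex rounding, the ratio is $\mathrm ih$ with $h=1$ at every $\zeta_j$.

Fix such an index $j$, and write $A=A_j(X)$ and $S=f_jXf_j^*$. Choose a row $v$ of $V_j$ with $vXv^*\ge A/2$. Define

$$Z\triangleq v(x'+\mathrm ihx''),\qquad R\triangleq f_j(x'+\mathrm ihx'').$$

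The $j$th term of the sum to be bounded is at most $|R|^2/|Z|^2$.

Let $\lambda_1,\lambda_2$ be the eigenvalues of the covariance of $vx'$, regarded as a vector in $\mathbb R^2$. Those of $Z$ are $\lambda_1+h^2\lambda_2$ and $\lambda_2+h^2\lambda_1$, and both are comparable to $A$. Hence $Z/\sqrt A$ has bounded density. Gaussian regression gives $\mathbb E(|R|^2\mid Z)\le CS(1+|Z|^2/A)$. For $\eta=c\delta/T$, it follows that

$$\mathbb P(|Z|^2<\eta A)\le C\eta,\qquad\mathbb E\Big[\frac{|R|^2}{|Z|^2}\,;\ |Z|^2\ge\eta A\Big]\le C\frac SA\log T.$$

A union bound and Markov's inequality handle all of these indices.

At the remaining points $\zeta_j=\pm1$ of real rounding, $\varphi_2$ vanishes and $Z=vx'$ is a real Gaussian of variance at least $A/2$. With high probability, $|Z|^2\ge cA$ and $|R|^2\le CS$ at these points. □

## References

1. Aoki, M., Yue, P.C.: On a priori error estimates of some identification methods. IEEE Trans. Autom. Control **15**, 541–548 (1970)
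2. Bakshi, A., Liu, A., Moitra, A., Yau, M.: A new approach to learning linear dynamical systems. In: Proc. ACM Symp. Theory Comput. (2023)
3. Cai, D., Chen, X., Shao, X., Wang, Y.: Learning Fourier-sparse signals and multiband signals. arXiv:2609.02977 (2026)
4. Davies, P.L., Kovac, A.: Local extremes, runs, strings and multiresolution. Ann. Stat. **29**, 1–65 (2001)
5. Dunagan, J., Vempala, S.: A simple polynomial-time rescaling algorithm for solving linear programs. Math. Program. **114**, 101–114 (2008)
6. Kapralov, M., Musco, C., Sheth, K.: Sublinear time low-rank approximation of Hankel matrices. arXiv:2511.21418 (2025)
7. Kukush, A., Markovsky, I., Van Huffel, S.: Consistency of the structured total least squares estimator in a multivariate errors-in-variables model. J. Stat. Plan. Inference **133**, 315–358 (2005)
8. Lemmerling, P., De Moor, B.: Misfit versus latency. Automatica **37**, 2057–2067 (2001)
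9. Levin, M.J.: Estimation of a system pulse transfer function in the presence of noise. IEEE Trans. Autom. Control **9**, 229–235 (1964)
10. Luo, Z.-Q., Sidiropoulos, N.D., Tseng, P., Zhang, S.: Approximation bounds for quadratic optimization with homogeneous quadratic constraints. SIAM J. Optim. **18**, 1–28 (2007)
11. Ostrovskii, D.M.: Near-optimal and tractable estimation under shift-invariance. arXiv preprint (2024)
12. Oymak, S., Ozay, N.: Non-asymptotic identification of LTI systems from a single trajectory. In: Proc. Amer. Control Conf. (2019)
13. Palanthandalam-Madapusi, H.J., Van Pelt, T.H., Bernstein, D.S.: Matrix pencils and existence conditions for quadratic programming with a sign-indefinite quadratic equality constraint. J. Glob. Optim. **45**, 533–549 (2009)
14. Palanthandalam-Madapusi, H.J., Van Pelt, T.H., Bernstein, D.S.: Parameter consistency and quadratically constrained errors-in-variables least-squares identification. Int. J. Control **83**, 862–877 (2010)
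15. Pintelon, R., Schoukens, J.: System Identification: A Frequency Domain Approach, 2nd edn. Wiley (2012)
16. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. **18**(82), 1–9 (2013)
17. Sakai, H.: Statistical analysis of Pisarenko's method for sinusoidal frequency estimation. IEEE Trans. Acoust. Speech Signal Process. **32**, 95–101 (1984)
18. Sanathanan, C.K., Koerner, J.: Transfer function synthesis as a ratio of two complex polynomials. IEEE Trans. Autom. Control **8**, 56–58 (1963)
19. Simchowitz, M., Boczar, R., Recht, B.: Learning linear dynamical systems with semi-parametric least squares. In: Proc. Conf. Learning Theory (2019)
20. Söderström, T.: Errors-in-Variables Methods in System Identification. Springer (2018)
21. Sou, K.C., Megretski, A., Daniel, L.: A quasi-convex optimization approach to parameterized model order reduction. IEEE Trans. Comput.-Aided Des. **27**, 456–469 (2008)
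22. Tsybakov, A.B.: Introduction to Nonparametric Estimation. Springer (2009)
23. Vinnicombe, G.: Frequency domain uncertainty and the graph topology. IEEE Trans. Autom. Control **38**, 1371–1383 (1993)
24. Zhang, L.-H., Yang, L., Yang, W.H., Zhang, Y.-N.: A convex dual problem for the rational minimax approximation and Lawson's iteration. arXiv:2308.06991 (2023)
25. Zheng, W.-X., Feng, C.-B.: Unbiased parameter estimation of linear systems in the presence of input and output noise. Int. J. Adapt. Control Signal Process. **3**, 231–251 (1989)
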